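# GOE Statistics from the Bulk to the Far Tail for Thresholded Long-Range Correlated Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric $L\times L$ matrices built from the signs of a planar Gaussian field with correlations $\propto r^{-2H}$ were predicted to have an algebraic spectral tail for $H<1/2$. We study their local eigenvalue statistics. The covariance may be any scale mixture of Gaussian profiles whose weight is a power law up to power corrections. The sign may be replaced by any centered function of bounded variation with nonzero linear Hermite coefficient. For $0<H<1/2$, the eigenvalues near every energy $E_L=o(L^{1/2-H})$ converge to the bulk point process of the Gaussian orthogonal ensemble (GOE). This range is optimal: on the scale $L^{1/2-H}$, the eigenvalues converge to those of a compact operator whose kernel is a fractional Gaussian field. That operator obeys a Weyl law, and its small eigenvalues again have GOE statistics. We also prove the predicted tail and show that its amplitude depends only on the long-distance form of the correlations. For $H\ge1/2$, we obtain GOE statistics at each fixed energy where the limiting density is positive.

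*Introduction.*—Does level repulsion survive in a heavy spectral tail? Lévy matrices suggest that it is eventually lost [2]. Their largest eigenvalues have Poisson statistics [3], and for small tail index their eigenvectors localize at large energy [4]. Saberi and Moessner [1] recently described a second source of heavy tails, in which the entries are bounded but have slowly decaying correlations. For thresholded Gaussian fields, their scaling argument gives a density tail $|\lambda|^{-1-2/(1-2H)}$, cut off at $L^{1/2-H}$. It leaves open both the correlations between eigenvalues and the law of the extreme ones.

Existing theorems describe these matrices on the global scale. The limiting spectral measure is known for stationary Gaussian fields with a spectral density [5], and for stationary functions of independent variables [6]. Local universality is known for several correlated ensembles [7–10]. For power-law correlations, those results require at least summability, which here means $H>1$, and they concern bounded spectra. Ref. [11] compares the spectra of certain nonlinear fields with Gaussian ones in Hausdorff distance. The regime $H<1/2$ combines nonsummable correlations, discrete entries and an unbounded spectrum.

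Here we prove that, for the class of fields specified below, GOE statistics persist from the center of the spectrum through the entire algebraic tail. They end only where the number of remaining eigenvalues becomes bounded. Table I summarizes the results. Complete proofs are in the Supplemental Material.

| Energy | Eigenvalues above $E$ | Limiting statistics |
|---|---|---|
| $E$ fixed | order $L$ | GOE |
| $1\ll E\ll L^{1/2-H}$ | $\sim c_HL(a/E)^{2/(1-2H)}$ | GOE |
| $E\asymp L^{1/2-H}$ | order one | spectrum of $a\mathcal T_H$ |

TABLE I. Spectral regimes for $0<H<1/2$. The constants $a,c_H$ and the operator $\mathcal T_H$ are defined below.

*Model.*—Let $h$ be a centered stationary Gaussian field on $\mathbb Z^2$ with covariance
$$
\rho(x)=\int_0^\infty e^{-|x|^2/r^2}\,\nu(dr),\qquad
\frac{d\nu}{dr}=\frac{2a_0}{\Gamma(H)}\,r^{-1-2H}\big(1+O(r^{-\beta})\big)\quad(r\to\infty).
\tag{1}
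$$
Here $\nu$ is a probability measure with a density, and $H,a_0,\beta>0$. Let $\phi:\mathbb R\to\mathbb R$ have bounded variation, with
$$
\mathbb E\,\phi(h_0)=0,\qquad c_1:=\mathbb E[h_0\phi(h_0)]\neq0 .
\tag{2}
$$
These assumptions hold throughout. We put
$$
X_{ij}=\phi(h_{ij})\quad(1\le i,j\le L),\qquad A_L=\frac{X+X^T}{2\sqrt L},
\tag{3}
$$
and order the eigenvalues decreasingly. The entry correlations satisfy $\mathbb E X_xX_y\sim a^2|x-y|^{-2H}$, where $a=|c_1|\sqrt{a_0}$.

The model of Ref. [1] is the case $\phi=-\operatorname{sgn}$ and $\rho(x)=(1+|x|^2)^{-H}$. It has $d\nu/dr=2r^{-1-2H}e^{-1/r^2}/\Gamma(H)$ and $a^2=2/\pi$. We use a square window of the infinite field, not the periodic version simulated there.

Let $F$ be the spectral density of the field $\phi(h)$. By Ref. [6], the empirical spectral measure of $A_L$ converges in probability to a deterministic law. Its Stieltjes transform is $\int_{-\pi}^{\pi}\mathsf g(k,z)\,dk/2\pi$, where
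$$
-\frac1{\mathsf g(k,z)}=z+\frac12\int_{-\pi}^{\pi}F(k,p)\,\mathsf g(p,z)\,\frac{dp}{2\pi},\qquad \operatorname{Im}\mathsf g>0 .
\tag{4}
$$
Theorem 3 shows that this law has a continuous density, which we denote by $\mathcal P$.

*Local eigenvalue statistics.*—Let $\mathrm{Sine}_1$ be the bulk point process of the GOE, normalized to unit intensity. Convergence of point processes means convergence in law for the vague topology.

**Theorem 1.** *Suppose that either*

*(i) $0<H<1/2$ and $E_L=o(L^{1/2-H})$, or*

*(ii) $H\ge1/2$ and $E_L\to E$ with $\mathcal P(E)>0$.*

*Then*
$$
\sum_j\delta_{\,L\mathcal P(E_L)(\lambda_j(A_L)-E_L)}\ \Longrightarrow\ \mathrm{Sine}_1 .
\tag{5}
$$

No average over the energy is taken. In case (i), the number of eigenvalues beyond $E_L$ may diverge arbitrarily slowly.

*Extreme eigenvalues.*—For $0<H<1/2$, write $f=2/(1-2H)$. Let $\mathfrak h$ be the fractional Gaussian field on $\mathbb R^2$ with covariance $|x-y|^{-2H}$ [12]. It is a random distribution. Divide $[0,1]^2$ into $m^2$ equal squares. Let $\mathcal T_{H,m}$ be the integral operator on $L^2[0,1]$ whose kernel on each square is the average over that square of $[\mathfrak h(s,t)+\mathfrak h(t,s)]/2$.

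**Theorem 2.** *Let $0<H<1/2$.*

*(i) Along $m=2^k$, the operators $\mathcal T_{H,m}$ converge almost surely in norm to a compact self-adjoint operator $\mathcal T_H$. For each fixed $J$,*
$$
\big(L^{H-1/2}\lambda_j(A_L)\big)_{j\le J}\ \Longrightarrow\ \big(a\,\lambda_j(\mathcal T_H)\big)_{j\le J}.
\tag{6}
$$

*(ii) There is $c_H\in(0,\infty)$ such that, as $x\downarrow0$, $x^f\#\{j:\lambda_j(\mathcal T_H)>x\}\to c_H$ in probability, and*
$$
\sum_j\delta_{\,fc_Hx^{-1-f}(\lambda_j(\mathcal T_H)-x)}\ \Longrightarrow\ \mathrm{Sine}_1 .
\tag{7}
$$

The number of eigenvalues of $A_L$ above $xL^{1/2-H}$ is therefore tight for each fixed $x>0$. The energy range in Theorem 1(i) cannot be enlarged.

*Eigenvalue density and tail.*—The constant $c_H$ also fixes the tail of $\mathcal P$.

**Theorem 3.** *For every $H>0$, the limiting law has a continuous density $\mathcal P$. For $H\le1/2$, this density is positive on all of $\mathbb R$. For $H<1/2$,*
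$$
\mathcal P(E)\sim f\,c_H\,a^f\,|E|^{-1-f}\qquad(|E|\to\infty).
\tag{8}
$$
*If $H<1/2$ and $1\ll E_L\ll L^{1/2-H}$, the number $N_L(E_L)$ of eigenvalues above $E_L$ satisfies $N_L(E_L)/[L(a/E_L)^f]\to c_H$ in probability.*

Equation (8) confirms the exponent predicted in Ref. [1]. The amplitude was expected there to involve the full covariance. In fact it depends only on $H$ and $a$. Equation (S6) gives a variational formula for $c_H$.

*Mechanism.*—At a large energy $E$, the relevant degrees of freedom are the $n\asymp LE^{-f}$ modes of longest wavelength. A Schur complement removes the others, in the spirit of the mean-field reduction of Ref. [13]. On the retained modes, the Gaussian field supplies a GOE component whose strength is comparable to $E$. This component sits inside the discontinuous function $\phi$, so it is not independent of the rest of the matrix.

The main new step is to decouple it. Conditioning on one value of $h$ shifts the field at all distances. We split that shift into a local part, which changes few entries, and a distant part, which barely changes the Gaussian measure. The resulting error is a negative power of $n$ for every $H>0$, uniformly in the wavelength $L/n$.

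We then alternate this comparison with a characteristic flow [14] to obtain a local law, following the zigzag strategy used in Ref. [10]. The theorem of Landon, Sosoe and Yau [15] gives the GOE limit. The farthest part of the tail is reached by comparing matrices of different sizes through $\mathcal T_H$.

*Conclusions.*—For the fields (1)–(2) with $H<1/2$, the algebraic tail contains no Poisson regime. A single operator describes the extreme eigenvalues, determines the tail amplitude, and exhibits the crossover to GOE statistics. We have not treated diverging energies at $H=1/2$, the spectral edge for $H>1/2$, or eigenvector statistics.

---

# Supplemental Material

Section S1 constructs the limiting operator and counts tail eigenvalues. Sections S2–S4 establish a local law for the long-wavelength modes. Section S5 completes the three theorems.

Write $\alpha=1-2H$. Dividing $\phi$ by $a$, and replacing $h$ by $-h$ if necessary, we assume $a=1$ and $c_1>0$. We decrease $\beta$ so that $\beta\le2H$. Large negative energies are handled by replacing $\phi$ with $-\phi$.

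The symbol $O(L^{-\infty})$ denotes a quantity smaller than every power of $L^{-1}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(L^{-\infty})$, uniformly in the stated parameters. Estimates are for sufficiently large $L$.

## S1. Scale decomposition and the limiting operator

*Decomposing the field.*—Restricting $\nu$ to $(0,s]$ and $(s,\infty)$ writes $h=h_{\le s}+h_{>s}$. The summands are independent, with covariances $\rho_{\le s}$ and $\rho_{>s}$, and $\rho_{>s}(0)\le Cs^{-2H}$.

The lattice Fourier transform of $e^{-|x|^2/r^2}$ is $\pi r^2\sum_{m\in\mathbb Z^2}e^{-r^2|k+2\pi m|^2/4}>0$. Integrating over $r\asymp1/|k|$ when $k$ is small gives
$$
\hat\rho(k)\ge c\max\{1,|k|^{2H-2}\},\qquad k\in[-\pi,\pi]^2 .
\tag{S1}
$$
Fix $s_0\ge1$ with $\nu(0,s_0]>0$. The spectral density of $h_{\le s_0}$ is also bounded below, so this field contains an independent white-noise summand.

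*Short wavelengths.*—Let $\nabla$ be the $(L-1)\times L$ difference matrix.

**Lemma 1.** *Let $H<1/2$, $\kappa>0$ and $1\le r\le L^{1-\kappa}$. Then $A_L=A'+A''$, where*
$$
\|A'\|+r\|\nabla A''\|\le C_0r^{\alpha/2}
$$
*both in expectation and w.o.p. The constant $C_0$ depends only on the model.*

*Proof.* Write $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$ with $p=\log^2L$. It suffices to prove the bound in this norm. We use two known inequalities.

Pisier's inequality [16] states that $\|\Phi(Z)-\mathbb E\Phi(Z)\|_p\le\frac\pi2\|D\Phi(Z)\tilde Z\|_p$. Here $Z$ is a centered Gaussian vector, $\tilde Z$ is an independent copy, and $\Phi$ is a smooth matrix-valued map.

For a centered Gaussian matrix $Y$ of size at most $L$, Ref. [17] and Gaussian concentration give
$$
\|Y\|_p\le C\max\{\|\mathbb EYY^T\|,\|\mathbb EY^TY\|\}^{1/2}+C\|\operatorname{Cov}Y\|^{1/2}\log^2L .
$$
Apply this to an entrywise product $\Gamma\circ Z$, where $\Gamma$ is deterministic and $|\mathbb EZ_xZ_y|\le e^{-|x-y|^2/8s^2}$ with $s\ge1$. Let $[\Gamma]$ be the largest Euclidean norm of a row or column. Bounding operator norms by row sums yields
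$$
\|\Gamma\circ Z\|_p\le C\sqrt s\,[\Gamma]+Cs\log^2L\,\max_x|\Gamma_x| .
\tag{S2}
$$

For $s=2^ks_0$, put $X^s=\mathbb E[X\mid h_{>s}]=\phi_s(h_{>s})$. The first two derivatives of the Gaussian convolutions $\phi_s$ are uniformly bounded. Condition on $h_{>2s}$ and apply Pisier's inequality to $Z=h_{>s}-h_{>2s}$, with $\Gamma=\phi_s'(h_{>s})$. A constant multiple of $s^HZ$ satisfies the hypothesis of (S2), so
$$
\|X^s-X^{2s}\|_p\le Cs^{-H}\big(\sqrt{sL}+s\log^2L\big).
$$
Also $\|X-X^{s_0}\|_p\le C\sqrt L$. Indeed, averaging the white noise removes a matrix with conditionally independent, centered, bounded entries. The rest of $h_{\le s_0}$ is handled by (S2).

For the gradient, write $\nabla(\Gamma\circ\tilde Z)=\Gamma^+\circ\nabla\tilde Z+\nabla\Gamma\circ\tilde Z$, where $\Gamma^+$ is a shift of $\Gamma$. A constant multiple of $s^{1+H}\nabla\tilde Z$ satisfies the hypothesis of (S2), and $|\nabla\Gamma|\le C|\nabla h_{>s}|$ entrywise. The field $\nabla h_{>s}$ has variance at most $Cs^{-2}$. Along a row or column its covariance has norm at most $C/s$. Gaussian concentration therefore gives, in $L^p$,
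$$
[\nabla\Gamma]\le Cs^{-1}(\sqrt L+\sqrt s\log L),\qquad \max_x|(\nabla\Gamma)_x|\le Cs^{-1}\log L .
$$
Hence
$$
\|\nabla(X^s-X^{2s})\|_p\le Cs^{-1-H}\big(\sqrt{sL}+s\log^3L\big).
$$

Choose a scale $s_1\asymp r$. Sum the first estimate over $s<s_1$ and the second over $s\ge s_1$, using $X^s\to0$. Since $\sqrt r\log^3L\le\sqrt L$, we obtain
$$
\|X-X^{s_1}\|_p+r\|\nabla X^{s_1}\|_p\le C\sqrt L\,r^{\alpha/2}.
$$
The same holds for the transposes. Take $A''=\mathbb E[A_L\mid h_{>s_1}]$. ∎

*Block averages.*—In the rest of this section, $H<1/2$. Extend $X$ to the plane as a step function. We can couple it with $\mathfrak h$ so that every square $S$ of side $r\ge1$ satisfies
$$
\mathbb E\Big(r^{-2}\int_S(X-\mathfrak h)\Big)^2\le Cr^{-2H-\beta}.
\tag{S3}
$$
This is a quantitative case of the classical reduction to the first Hermite term [18]. To check it, use (1) to define $h$ on all of $\mathbb R^2$. There are three errors.

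First, $X-c_1h$ has covariance at most $C\rho^2$ on the lattice. It contributes $O(r^{-4H})$.

Second, the covariance of $h(\lceil y\rceil)-h(y)$ is a second difference of $\rho$, of order $(1+|y-y'|)^{-2-2H}$. It contributes $O(r^{-2})$.

Third, $\mathfrak h$ has the representation (1) with mixing measure $\nu_0(ds)=2s^{-1-2H}ds/\Gamma(H)$. Let $c_1h$ and $\mathfrak h$ share the field associated with $\min(c_1^2\nu,\nu_0)$. The remainder contributes at most $C\int\min(1,s^2/r^2)\,|c_1^2\nu-\nu_0|(ds)\le Cr^{-2H-\beta}$.

*Proof of Theorem 2(i).*—Identify $L^{-\alpha/2}A_L$ with the operator $\mathcal A_L$ on $L^2[0,1]$ having step kernel $L^H(X_{ij}+X_{ji})/2$. Construct $\mathcal T_{H,m}$ from $L^H\mathfrak h(L\,\cdot)$, which has the law of $\mathfrak h$. Let $\Pi_m$ average over $m$ equal intervals, where $\frac12L^{\beta/4}\le m\le2L^{\beta/4}$.

Lemma 1 with $r=L/m$, and the Poincaré inequality on each interval, give $\mathbb E\|(1-\Pi_m)\mathcal A_L\|\le Cm^{-\alpha/2}$. By (S3),
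$$
\mathbb E\|\Pi_m\mathcal A_L\Pi_m-\mathcal T_{H,m}\|_{\rm HS}\le Cm^H(m/L)^{\beta/2}\le C/m .
$$
Thus $\mathbb E\|\mathcal A_L-\mathcal T_{H,m}\|\le Cm^{-\alpha/2}$.

Apply this to both $m$ and $2m$, with $L=\lceil m^{4/\beta}\rceil$. It gives $\mathbb E\|\mathcal T_{H,2m}-\mathcal T_{H,m}\|\le Cm^{-\alpha/2}$, which is summable over dyadic $m$. The norm limit $\mathcal T_H$ therefore exists and is compact. For each $L$ we have a coupling with
$$
\mathbb E\|\mathcal A_L-\mathcal T_H\|\le CL^{-\alpha\beta/8}.
\tag{S4}
$$
Weyl's perturbation inequality gives (6). ∎

*Counting tail eigenvalues.*—We claim that, for each fixed $\kappa>0$,
$$
\frac{N_L(E_L)}{LE_L^{-f}}\to c_H\quad\text{in probability if }1\ll E_L\le L^{\alpha/2-\kappa}.
\tag{S5}
$$

The averages of $\mathfrak h$ over unit lattice squares form a stationary Gaussian field with a spectral density. Symmetrize and normalize it as in (3). By Theorems 2.1 and 2.2 of Ref. [5], the spectral measures converge in probability to a deterministic law $\mu_H$ with positive second moment. This law is symmetric. Define
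$$
c_H=\sup_{k>0}k^f\mu_H\big((k,\infty)\big)>0 .
\tag{S6}
$$

Fix $k>0$ and put $r=\lfloor(E_L/k)^f\rfloor$. Let $\Pi$ average over consecutive intervals of length $r$, with one shorter interval if needed. Both $r$ and $L/r$ diverge. By self-similarity, (S3) and the Hoffman–Wielandt inequality, the spectral measure of $r^{-\alpha/2}\Pi A_L\Pi$ on the range of $\Pi$ converges to $\mu_H$. The shorter interval affects only one row and column.

Lemma 1 gives $\|A_L-\Pi A_L\Pi\|\le C_1r^{\alpha/2}$ w.o.p., with $C_1$ independent of $k$. Interlacing and Weyl's inequality now give, in probability,
$$
k^f\mu_H\big((k,\infty)\big)-o(1)\le\frac{N_L(E_L)}{LE_L^{-f}}\le k^f\mu_H\big([k-C_1,\infty)\big)+o(1).
$$
The upper bound for a single $k$ shows that $c_H<\infty$. For $k>C_1$, its main term is at most $c_H(k/(k-C_1))^f$. Optimizing the lower bound and letting $k\to\infty$ in the upper bound proves (S5).

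## S2. Reduction to long wavelengths

*Two energy ranges.*—We treat the following cases together.

**(a)** $H>0$ and $E_L\to E\in\mathbb R$. Set $n=L$.

**(b)** $H<1/2$ and $1\ll E_L\le L^{\alpha/2-\kappa}$. Fix a large constant $b\ge10(C_0+2)$ and set $n=\lceil L(b/E_L)^f\rceil$.

In both cases $n$ is at least a fixed positive power of $L$. Put
$$
\ell=L/n,\qquad B=\ell^{-\alpha/2}A_L,\qquad \mathcal E=\ell^{-\alpha/2}E_L .
$$
In case (b), $\mathcal E\to b$. For a site $x=(i,j)$, let $S_x=e_ie_j^T+e_je_i^T$. Then
$$
B=\delta_0\sum_xX_xS_x,\qquad \delta_0=\tfrac12L^{-1/2}\ell^{-\alpha/2}\le(n\ell)^{-1/2}.
$$

Let $U$ be the $L\times n$ matrix whose columns are the normalized vectors $\cos(\pi k(i-\frac12)/L)$, $0\le k<n$. They are eigenvectors of $\nabla^T\nabla$ with eigenvalues $4\sin^2(\pi k/2L)$. The projections $P=UU^T$ and $Q=1-P$ therefore satisfy
$$
\|Qy\|\le\ell\|\nabla y\|,\qquad \|\nabla Py\|\le\pi\ell^{-1}\|y\|,\qquad P_{ii}\le2/\ell .
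\tag{S7}
$$
The event $\Omega=\{\|QB\|\le C_0\}$ holds w.o.p. In case (b) this is Lemma 1, and in case (a) we have $Q=0$.

*The effective matrix.*—On $\Omega$, for real $z$ with $|z-\mathcal E|\le1$, let $G^\circ(z)$ be the inverse of $QBQ-z$ on the range of $Q$, extended by zero. Define
$$
K(z)=U^T\big(B-z-BG^\circ(z)B\big)U,\qquad K=K(\mathcal E).
$$
The kernels of $B-z$ and $K(z)$ have equal dimension. Moreover,
$$
1\le-K'(z)=1+U^TBG^\circ(z)^2BU\le1+\gamma,
$$
where $\gamma=0$ in case (a) and $\gamma=(2C_0/b)^2$ in case (b).

Each ordered eigenvalue of $K(z)$ thus decreases with speed between $1$ and $1+\gamma$. It follows that the eigenvalues of $B$ near $\mathcal E$ correspond, with multiplicity, to those of $K$ near zero. Corresponding eigenvalues satisfy
$$
\lambda(K)=\vartheta\,\big(\lambda(B)-\mathcal E\big)\quad\text{for some }\vartheta\in[1,1+\gamma].
\tag{S8}
$$

*A GOE component of the field.*—Regard $\rho$ as a covariance matrix on the $L\times L$ box, and write $\|Y\|_\rho^2=\langle Y,\rho^{-1}Y\rangle$. For every $n\times n$ matrix $\zeta$,
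$$
\|U\zeta U^T\|_\rho\le C\ell^{H-1}\|\zeta\|_{\rm HS}.
\tag{S9}
$$
In case (a), this follows directly from (S1). In case (b), extend $U\zeta U^T$ by even reflection. Multiply by a cutoff that equals one on the box, vanishes outside the tripled box, and has gradient $O(1/L)$. By (S7), the resulting field $Y$ has $\ell^2$ norm $O(\|\zeta\|_{\rm HS})$, and its lattice gradient has $\ell^2$ norm $O(\|\zeta\|_{\rm HS}/\ell)$. Cauchy–Schwarz, (S1) and Hölder's inequality give
$$
\|U\zeta U^T\|_\rho^2\le C\int|k|^{2-2H}|\hat Y(k)|^2\,dk\le C\ell^{2H-2}\|\zeta\|_{\rm HS}^2 .
$$

By (S9), for a small constant $\tau>0$ we can realize the field on the box as
$$
h=h''+\tau\ell^{1-H}U\xi U^T,\qquad \operatorname{Cov}h''\ge\rho/2 .
\tag{S10}
$$
Here $\xi$ has independent standard Gaussian entries and is independent of $h''$. The matrix $\Xi=(\xi+\xi^T)/\sqrt{2n}$ is a standard GOE. If $\phi(h)$ were replaced by $c_1h$, the contribution of $\xi$ to $B$ would be $\sqrt\theta\,U\Xi U^T$, with $\theta=c_1^2\tau^2/2$.

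Let $\Xi'$ be an independent GOE. For $0\le v\le u\le u_*:=\theta/2$, define
$$
\begin{aligned}
\Xi_{u,v}&=(\sqrt{\theta-u}-\sqrt\theta)\,\Xi+\sqrt v\,\Xi',\\
B_{u,v}&=B+U\Xi_{u,v}U^T,\qquad K_{u,v}=K+\Xi_{u,v}.
\end{aligned}
$$
In the linear model, this would remove GOE variance $u$ and add variance $v$. Note that $QB_{u,v}=QB$.

*Resolvents.*—For $\eta=\operatorname{Im}w>0$, set
$$
G=(B_{u,v}-\mathcal E-wP)^{-1},\qquad \mathcal R=(K_{u,v}-w)^{-1},\qquad g=n^{-1}\operatorname{Tr}\mathcal R .
$$
On $\Omega$, block inversion gives
$$
G=G^\circ+T\mathcal RT^T,\qquad T=U-G^\circ BU,\qquad \|T\|\le2,
\tag{S11}
$$
where $G^\circ=G^\circ(\mathcal E)$. Also $U^TT=1$ and $GU=T\mathcal R$. For real $y$, we have $\eta\|PGy\|^2=\operatorname{Im}y^TGy$. Hence
$$
\|Gy\|^2\le C\|y\|^2+C\eta^{-1}\operatorname{Im}y^TGy .
\tag{S12}
$$
We test $G$ on the set $\mathcal V=\{e_i,\sqrt\ell\,Pe_i:1\le i\le L\}$. These vectors have bounded norm by (S7). The function $g$ is the average of $y^TGy$ over $y=\sqrt\ell\,Pe_i$.

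## S3. Decoupling the Gaussian component

Fix $n^{-2}\le\eta\le C$. An *observable* $O$ is an integral of $y^TG(w)y'$ against a deterministic measure of bounded total variation, with $y,y'\in\mathcal V$ and $\operatorname{Im}w=\eta$. Put $c_0=\min(H,1)/30$.

**Lemma 2.** *Let $B_s=B_{u+s,v+s}$ for $0\le s\le t\le u_*-u$, and let $1\le\Lambda\le n^{1/100}$. Suppose that each $B_s$ satisfies, w.o.p. and at all $w$ entering $O$,*
$$
\max_{y,y'\in\mathcal V}|y^TGy'|\le\Lambda,\qquad \operatorname{Tr}|\mathcal R|\le n\Lambda .
\tag{S13}
$$
*Let $\psi:\mathbb C\to\mathbb R$ be fixed, smooth and bounded, with bounded derivatives. Then*
$$
\begin{aligned}
&\big|\mathbb E\psi(O(B_t))-\mathbb E\psi(O(B_0))\big|\\
&\quad\le Cn^{-c_0}\Lambda^5\,\frac t\eta\,
\sup_{s\le t}\mathbb P\big\{\operatorname{dist}(O(B_s),\operatorname{supp}\nabla\psi)\le n^{-1/10}\big\}+O(L^{-\infty}).
\end{aligned}
$$
*The definition of $O$ outside $\Omega$ is immaterial.*

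*Proof.* Let $\mathcal F$ be $\psi(O)$ times a smooth cutoff that equals one for $\|QB\|\le C_0+1$ and vanishes for $\|QB\|\ge C_0+2$. The derivatives of $\mathcal F$ are bounded by powers of $L$, so events of probability $O(L^{-\infty})$ can be discarded.

We may take $\phi$ smooth. For fixed $L$, approximate it almost everywhere by smooth functions with the same $c_1$ and with uniformly bounded supremum and variation. The estimates below are uniform in this approximation.

*Integration by parts.*—Put $W^{kl}=(2n)^{-1/2}\sum_xU_{ik}U_{jl}S_x$. By (S10),
$$
\frac{\partial B_s}{\partial\xi_{kl}}=\sqrt{\theta-u-s}\,W^{kl}+\sqrt{\frac\theta{2n}}\sum_xU_{ik}U_{jl}\Big(\frac{\phi'(h_x)}{c_1}-1\Big)S_x .
$$
Differentiate $\mathbb E\mathcal F(B_s)$ in $s$ and integrate by parts in $\xi$ and $\Xi'$. The first term above cancels the contribution of $\Xi'$. Since $\sum_{kl}U_{ik}U_{jl}W^{kl}=(2n)^{-1/2}PS_xP$, we are left with
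$$
\frac d{ds}\mathbb E\mathcal F(B_s)=-\frac1{4n}\sqrt{\frac\theta{\theta-u-s}}\sum_x\mathbb E\Big[\Big(\frac{\phi'(h_x)}{c_1}-1\Big)\Psi_x(B_s)\Big],
\tag{S14}
$$
where $\Psi_x=\partial^2\mathcal F[S_x,PS_xP]$.

Since $\mathbb E\phi'(h_x)=c_1$, each expectation in this sum equals
$$
\frac1{c_1}\int\phi'(q)\,\frac{e^{-q^2/2}}{\sqrt{2\pi}}\,\Big(\mathbb E[\Psi_x\mid h_x=q]-\mathbb E\Psi_x\Big)\,dq .
\tag{S15}
$$
The range $|q|>\log L$ is negligible, and $\int|\phi'|\le C$. It remains to bound the effect of the conditioning, uniformly for $|q|\le\log L$.

*Localizing the conditioning.*—Let $\mathsf Z=(h,\xi)$, and let $\|\cdot\|_*$ be its Cameron–Martin norm. By (S9) and (S10),
$$
\|(Y,\zeta)\|_*\le C\big(\|Y\|_\rho+\|\zeta\|_{\rm HS}\big).
$$
The vector $\mathsf c=\mathbb E[h_x\mathsf Z]$ has $\|\mathsf c\|_*=1$. Its field component is $\rho(\cdot-x)$. Its $\xi$ component is $\tau\ell^{1-H}U^Te_ie_j^TU$, of norm at most $2\tau\ell^{-H}$. Conditioning on $h_x=q$ amounts to replacing $\mathsf Z$ by $\mathsf Z+(q-h_x)\mathsf c$.

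Put $R=n^{1/10}$ and define a vector $\mathsf d'$ as follows. Its field component is $\rho_{\le\sqrt R}(\cdot-x)$, restricted to sites within distance $R$ of $x$. Its $\xi$ component equals that of $\mathsf c$ if $\ell\le R$, and is zero otherwise.

Because $0\le\rho_{>\sqrt R}\le\rho$ as quadratic forms,
$$
\|\rho_{>\sqrt R}(\cdot-x)\|_\rho^2\le\rho_{>\sqrt R}(0)\le CR^{-H}.
$$
The discarded tail of $\rho_{\le\sqrt R}$ has $\rho$-norm $O(e^{-R/2})$, by (S1). When the $\xi$ component is discarded, its norm is $O(R^{-H})$. Hence $\mathsf d=\mathsf d'/\rho_{\le\sqrt R}(0)$ satisfies
$$
\mathsf d_x=\mathsf c_x=1,\qquad \|\mathsf d-\mathsf c\|_*\le CR^{-H/2}.
$$

Given $h_x$, the vector $\mathsf Z+(q-h_x)\mathsf d$ is the conditioned Gaussian vector shifted by $(q-h_x)(\mathsf d-\mathsf c)$. This shift has zero $x$ coordinate, so the Cameron–Martin formula applies. It gives
$$
\mathbb E[\Psi_x(B_s)\mid h_x=q]=\mathbb E\big[\mathcal D_x\,\Psi_x(B_s+\Delta_x)\big],
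\tag{S16}
$$
where $\Delta_x$ is the change in $B_s$ caused by adding $(q-h_x)\mathsf d$ to $\mathsf Z$, and
$$
\log\mathcal D_x=-(q-h_x)\langle\mathsf d-\mathsf c,\mathsf Z\rangle_*-\tfrac12(q-h_x)^2\|\mathsf d-\mathsf c\|_*^2 .
$$
In particular $\mathbb E\mathcal D_x^2\le C$, and $|\mathcal D_x-1|\le n^{-c_0}$ w.o.p.

The shift changes $O(R^2)$ entries of $X$. If $\ell\le R$, it also adds a multiple of $PS_xP$ to $B_s$, with coefficient $O(\ell n^{-1/2}\log L)$ w.o.p. Let $\mathcal J_x$ consist of the vectors $e_k$ and $Pe_k$ with $k$ within distance $R$ of $i$ or $j$. Then, w.o.p.,
$$
\Delta_x=\sum_{z,z'\in\mathcal J_x}d_{zz'}\,zz'^T,\qquad \sum|d_{zz'}|\le\delta_1:=R^3(n\ell)^{-1/2}.
\tag{S17}
$$

*Summing over sites.*—Write
$$
\mathcal D_x\Psi_x(B_s+\Delta_x)-\Psi_x(B_s)=(\mathcal D_x-1)\Psi_x(B_s)+\mathcal D_x\big[\Psi_x(B_s+\Delta_x)-\Psi_x(B_s)\big].
$$
We work on $\Omega$, with (S13) and (S17) in force. Then $\Psi_x$ is an integral of the following products, multiplied by derivatives of $\psi$:
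$$
\begin{gathered}
(Gy)_i\,(Gy')_j\,(PGy'')_i\,(PGy''')_j,\\
(Gy)_i\,(PGy')_i\,(GP)_{jj},\qquad (Gy)_i\,(PGy')_j\,(GP)_{ji}.
\end{gathered}
\tag{S18}
$$
The list is complete up to complex conjugation, interchange of $i$ and $j$, and the choice of $w$ in each factor. The vectors $y,\dots,y'''\in\mathcal V$ do not depend on $x$.

By (S11)–(S13), for $y\in\mathcal V$,
$$
\|Gy\|^2\le C\Lambda/\eta,\qquad |(PGy)_k|\le\Lambda\ell^{-1/2},\qquad \operatorname{Tr}|GP|\le2n\Lambda .
$$
The trace norm bounds both $\sum_j|(GP)_{jj}|$ and $\|GP\|_{\rm HS}$. Apply Cauchy–Schwarz to the first two factors of each product, and use $L/\ell=n$. This gives
$$
\frac1n\sum_x|\Psi_x(B_s)|\le C\Lambda^3/\eta .
\tag{S19}
$$

Next put $a_x(y)=\max_{z\in\mathcal J_x}|y^TGz|$. Each index occurs in $\mathcal J_x$ for $O(RL)$ sites, so $\sum_xa_x(y)^2\le CRL\Lambda/\eta$ for $y\in\mathcal V$. Since $\delta_1\Lambda=o(1)$, the Neumann series for the perturbed resolvent $G'$ gives, for arbitrary vectors,
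$$
|y^T(G'-G)y'|\le2\delta_1\,a_x(y)\,a_x(y').
$$

In each product (S18), the first two factors are bounded by $a_x(y)$ and $a_x(y')$. Each remaining factor is bounded by $\Lambda\ell^{-1/2}$. Every factor changes by at most $2\delta_1\Lambda$ times its bound. The observable changes by at most $C\delta_1\Lambda^2\le n^{-1/10}$. Therefore
$$
\frac1n\sum_x\big|\Psi_x(B_s+\Delta_x)-\Psi_x(B_s)\big|
\le\frac Cn\,\delta_1\Lambda^4\ell^{-1/2}\,\frac{RL\Lambda}\eta
=\frac{Cn^{-1/10}\Lambda^5}{\eta}.
\tag{S20}
$$
Both values of $\Psi_x$ vanish unless $O(B_s)$ is within $n^{-1/10}$ of $\operatorname{supp}\nabla\psi$. Insert (S19) and (S20) into (S14)–(S16), and integrate over $s$. ∎

## S4. Limiting density and local law

*Concentration at fixed resolution.*—Let $w$ range over a compact subset of the upper half-plane. Put
$$
\tilde G=(B_{u,v}-\mathcal E-wP-iQ/\log L)^{-1},\qquad \tilde g=n^{-1}\operatorname{Tr}P\tilde G .
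$$
Always $\|\tilde G\|\le\log L$, and $|\tilde g-g|\le C/\log L$ on $\Omega$. By the second-order resolvent identity, changing $X_{ij}$ alone changes $\tilde g$ by at most
$$
\frac Cn\Big[\delta_0|(\tilde GP\tilde G)_{ij}|+\delta_0^2\log L\,\big(\|P\tilde Ge_i\|^2+\|P\tilde Ge_j\|^2\big)\Big].
$$
Since $P$ has rank $n$ and $L\delta_0^2\le1$, the squares of these bounds sum to at most $d^2:=C\delta_0^2n^{-1}\log^6L$.

By (S1) and (S10), we can write $h=h'+c\zeta$, where $\zeta$ is white noise independent of $(h',\xi,\Xi')$. Given these three variables, the entries of $X$ are independent. The bounded-differences inequality for a pointwise bound on the sum of squares [19, Theorem 6.7] shows that $\tilde g$ is conditionally sub-Gaussian, with variance parameter $Cd^2$.

Integration by parts in $\zeta$ shows that the conditional mean is $Cd$-Lipschitz in $h'$. It is $Cn^{-1}\log^2L$-Lipschitz in the standard Gaussian variables defining $\Xi$ and $\Xi'$. With $H'=\min(H,\frac12)$, we have $\|\operatorname{Cov}h'\|\le CL^{2-2H'}$, and so
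$$
d^2\,\|\operatorname{Cov}h'\|\le Cn^{-2H'}\log^6L .
$$
Gaussian concentration now shows that $g$ is w.o.p. within $C/\log L$ of a deterministic number.

*The global law.*—The spectral measures of $K_{u_*,0}$ are tight. Indeed, this matrix differs from $U^TBU$ by a matrix of bounded norm w.o.p. We then use the limiting law of $A_L$ in case (a), and interlacing with (S5) in case (b). By concentration, we may pass to a subsequence along which these measures converge in probability to a deterministic law $\mu$.

Let $m_t$ be the Stieltjes transform of the free convolution of $\mu$ with the semicircle law of variance $t$. It is the unique solution of $m_t(w)=m_0(w+tm_t(w))$ with positive imaginary part. Adding an independent GOE of variance $t$ produces this limiting law [20]. For $t>0$, the function $m_t$ extends continuously to the real axis, and the law has a continuous density [21].

At fixed $w$, (S13) holds with constant $\Lambda$. Lemma 2 compares $K_{u,v}$ with $K_{u_*,0}+\sqrt{u_*-u+v}\,\Xi'$. Together with concentration, it yields
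$$
g=m_{u_*-u+v}(w)+o(1)\quad\text{w.o.p.},
\tag{S21}
$$
uniformly in $u,v$ and locally uniformly in $w$. Taking $u=v=0$ in case (a) proves that the limiting law of $A_L$ has a continuous density $\mathcal P$.

*Positivity for $H\le1/2$.*—The Hermite expansion expresses the covariance of $X$ as a positive combination of powers of $\rho$. It is thus a mixture of Gaussian profiles with finite total mass, and $F\ge c_1^2\hat\rho$. The Fourier transforms of these profiles and their gradients are uniformly bounded away from the origin. Hence $F$ is Lipschitz away from the origin.

Write (4) as $-1/\mathsf g=z+\mathsf S\mathsf g$. Its imaginary part gives $\operatorname{Im}\mathsf g\ge c|\mathsf g|^2\int\operatorname{Im}\mathsf g$. Integrating, we find $\|\mathsf g\|_{L^2}\le C$.

Suppose that $\mathcal P(E)=0$. Along a sequence $z\to E$, the function $\mathsf g$ has a weak limit $\mathsf g_*$, which is real. The function $D=E+\mathsf S\mathsf g_*$ is real and locally Lipschitz on the circle with $k=0$ removed, and $-1/\mathsf g\to D$ almost everywhere.

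Fatou's lemma gives $\int D^{-2}<\infty$. Therefore $D$ has no zero on that connected set and has constant sign. Since $\mathsf g_*=-1/D$, we get $|D|+\mathsf S(1/|D|)=|E|$. This implies $|D|\le|E|$ and then $\mathsf S1\le E^2$. But by (S1),
$$
(\mathsf S1)(k)\ge c\int_{-\pi}^{\pi}(k^2+p^2)^{H-1}\,dp\to\infty\qquad(k\to0).
$$
The contradiction proves that $\mathcal P>0$ everywhere.

*The density of the effective matrix.*—From now on, assume $\mathcal P(E)>0$ in case (a). Put $\varrho=\mathcal P(E)$ in case (a), and $\varrho=fc_Hb^{-1-f}$ in case (b). This is the limiting density at $\mathcal E$ of the eigenvalue count of $B$, divided by $n$. In case (b), that follows from (S5).

Let $m_*=m_{u_*}(0)$. Count the eigenvalues of $K$ in $(0,y]$ using (S8), then let $L\to\infty$ and $y\downarrow0$. We obtain
$$
\frac\varrho{1+\gamma}\le\varrho_*:=\frac{\operatorname{Im}m_*}\pi\le\varrho .
\tag{S22}
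$$

Put $\omega_*=u_*m_*$. The equation $m_*=m_0(\omega_*)$ gives $u_*\int|x-\omega_*|^{-2}d\mu(x)=1$. Hence
$$
\operatorname{Re}\big(1-u_*m_0'(\omega_*)\big)=2u_*(\operatorname{Im}\omega_*)^2\int|x-\omega_*|^{-4}\,d\mu(x)>0 .
$$
By the implicit function theorem and uniqueness, $m_t(w)\to m_*$ as $(t,w)\to(u_*,0)$.

*One Gaussian step.*—The next estimate is a standard use of characteristics. We include its proof in the form needed.

**Lemma 3.** *Let $V$ be a deterministic real symmetric $n\times n$ matrix, and let $t\le1$. Suppose that*
$$
\omega=w+tg_0,\qquad g_0=n^{-1}\operatorname{Tr}(V-\omega)^{-1},\qquad c\le\operatorname{Im}g_0\le C .
$$
*Put $\eta=\operatorname{Im}w$ and $Y=\operatorname{Im}\omega/\eta$, and assume $n\eta\ge Y^2n^\epsilon$ for a fixed $\epsilon>0$. For deterministic real $y$, let $q_0=y^T(V-\omega)^{-1}y$. Then $\mathcal R=(V+\sqrt t\,\Xi-w)^{-1}$ satisfies, w.o.p.,*
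$$
|n^{-1}\operatorname{Tr}\mathcal R-g_0|\le n^{-\epsilon/2},\qquad |y^T\mathcal Ry-q_0|\le n^{-\epsilon/2}\operatorname{Im}q_0 .
$$

*Proof.* Let $\Xi(s)$ be GOE Brownian motion. Put $\omega_s=\omega-sg_0$, $\eta_s=\operatorname{Im}\omega_s$ and $\mathcal R_s=(V+\Xi(s)-\omega_s)^{-1}$. Write $g_s=n^{-1}\operatorname{Tr}\mathcal R_s$ and $q_s=y^T\mathcal R_sy$. Itô's formula gives
$$
d\mathcal R_s=-\mathcal R_s\,d\Xi\,\mathcal R_s+(g_s-g_0)\mathcal R_s^2\,ds+n^{-1}\mathcal R_s^3\,ds .
$$
Stop when $|g_s-g_0|=\operatorname{Im}g_0$. We use $\mathcal R_s\mathcal R_s^*=\operatorname{Im}\mathcal R_s/\eta_s$ and $d\eta_s=-\operatorname{Im}g_0\,ds$.

The martingale part of $g_s$ has quadratic variation at most $C(n\eta)^{-2}$. The last drift term contributes at most $C/(n\eta)$. The coefficient of $g_s-g_0$ is at most $2\operatorname{Im}g_0/\eta_s$ in modulus, and its integral is at most $2\log Y$. Gronwall's inequality gives, w.o.p.,
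$$
|g_s-g_0|\le CY^2\log n/(n\eta).
$$

Stop also when $|q_s-q_0|=\operatorname{Im}q_0$. The martingale part of $q_s$ has quadratic variation at most $C(\operatorname{Im}q_0)^2/(n\eta)$. Its total drift is at most $C\operatorname{Im}q_0\,Y^2\log^2n/(n\eta)$. Thus, w.o.p., neither stopping time is reached and both bounds hold. ∎

*Passing to a finer resolution.*—Suppose that, on $\Omega$, the quantities $y^TGy'$ with $y,y'\in\mathcal V$ are bounded at $x+i\eta''$ for all $\eta''$ between $\eta$ and a fixed constant. Then, for $n^{-2}\le\eta'\le\eta$,
$$
\text{(S13) holds at }w=x+i\eta'\text{ with }\Lambda=C(\eta/\eta')\log n .
\tag{S23}
$$
Indeed, with $w_1=x+i\eta$ and $G_1=G(w_1)$,
$$
G=G_1+(w-w_1)G_1PG_1+(w-w_1)^2G_1PGPG_1 .
$$
The first bound in (S13) follows from $\|PG_1y\|^2\le C/\eta$ and $\|PGP\|\le1/\eta'$. For the second, boundedness of $g$ implies that at most $Cn\eta''$ eigenvalues of $K_{u,v}$ lie within distance $\eta''\ge\eta$ of $x$. Sum over dyadic distances.

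*The local law.*—Fix $\epsilon=c_0/100$ and a tolerance $0<\varepsilon<\operatorname{Im}m_*/4$. Let $\mathbb D(r,\eta)$ be the set of parameters
$$
0\le v\le u\le r,\qquad |\operatorname{Re}w|\le r,\qquad \eta\le\operatorname{Im}w\le r_0 .
$$
Choose $r_0\in(0,u_*/4)$ so small that $|m_{u_*-u+v}(w)-m_*|\le\varepsilon$ on $\mathbb D(2r_0,0)$.

Let $\mathsf L(r,\eta)$ be the following statement: there is a constant $C$ such that, for every fixed $\varepsilon'>\varepsilon$ and uniformly on $\mathbb D(r,\eta)$,
$$
|g-m_*|\le\varepsilon',\qquad \max_{y,y'\in\mathcal V}|y^TGy'|\le C\qquad\text{w.o.p.}
$$
Using a polynomially fine grid, these bounds then hold simultaneously in $w$.

**Proposition 4.** *The statement $\mathsf L(r_0,n^{-1+4\epsilon})$ holds.*

*Proof.* By (S11) and (S21), $\mathsf L(2r_0,\eta_0)$ holds for every fixed $\eta_0>0$.

Assume $\mathsf L(r,\eta)$, with $r\ge r_0$ and $\eta\le\eta_0$. Put
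$$
\eta'=\max(\eta n^{-\epsilon},n^{-1+4\epsilon}),\qquad t=2\eta/\operatorname{Im}m_*,\qquad r'=r-C_2\eta .
$$
Here $C_2$ is large in terms of $m_*$, and $\eta_0$ is small in terms of $r_0$ and $C_2$. We prove $\mathsf L(r',\eta')$. It suffices to consider $(u,v,w)\in\mathbb D(r',\eta')$ with $\operatorname{Im}w\le\eta$. Write $B_s=B_{u+s,v+s}$.

We first treat the endpoint $B_t$. In law, it is obtained by adding an independent GOE of variance $t$ to $V=K_{u+t,v}$, leaving $T$ and $G^\circ$ unchanged. On the disc
$$
|\omega-w-tm_*|\le2\varepsilon t
\tag{S24}
$$
we have $\operatorname{Im}\omega\ge\eta$ and $(u+t,v,\omega)\in\mathbb D(r,\eta)$. By $\mathsf L(r,\eta)$, the map $\omega\mapsto w+tn^{-1}\operatorname{Tr}(V-\omega)^{-1}$ sends this disc into itself w.o.p. It therefore has a fixed point there.

Apply Lemma 3 conditionally, with $Y\le Cn^\epsilon$ and the vectors $T^T(y\pm y')$. By (S11) and polarization, $B_t$ satisfies the required bounds at $w$.

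We now transfer these bounds to $B_0$. By (S23), Lemma 2 applies along the whole interpolation with $\Lambda=n^{2\epsilon}$. Its prefactor is at most $Cn^{-c_0+11\epsilon}\le n^{-c_0/2}$. Take $(O,o)=(g,m_*)$ or $(y^TGy',0)$, and put
$$
\mathsf p(x)=\sup_{s\le t}\mathbb P\{|O(B_s)-o|>x\}.
$$
For fixed $\delta>0$, choose $\psi$ with values in $[0,1]$ that vanishes within distance $x+\delta/2$ of $o$ and equals one beyond distance $x+\delta$. Lemma 2, applied between $s$ and $t$, gives
$$
\mathsf p(x+\delta)\le\mathbb P\{|O(B_t)-o|>x\}+n^{-c_0/2}\,\mathsf p(x)+O(L^{-\infty}).
$$
Start from an $x$ for which the first probability is negligible. After $k$ iterations, $\mathsf p(x+k\delta)\le n^{-kc_0/2}+O(L^{-\infty})$. Since $k$ is arbitrary and $k\delta$ can be made arbitrarily small, $\mathsf L(r',\eta')$ follows.

The target resolution is reached in at most $1/\epsilon$ steps. The total decrease of $r$ is at most $2C_2\eta_0\le r_0$. ∎

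## S5. Microscopic statistics and the far tail

*A short GOE perturbation.*—We use Theorem 2.2 of Ref. [15] in the following form. Let $V$ be a deterministic real symmetric $n\times n$ matrix with $\|V\|\le n^C$. Suppose that
$$
c\le\operatorname{Im}\,n^{-1}\operatorname{Tr}(V-x-i\eta)^{-1}\le C\qquad\text{for }|x|\le n^{-\epsilon},\quad n^{-1+4\epsilon}\le\eta\le10 .
$$
Let $t=n^{-1+6\epsilon}$. Let $\varrho_V$ be the density at zero of the free convolution of the spectral measure of $V$ with the semicircle law of variance $t$. Then all correlation functions of the points $n\varrho_V\lambda_j(V+\sqrt t\,\Xi')$ converge vaguely to those of $\mathrm{Sine}_1$. These correlation functions determine $\mathrm{Sine}_1$, so the point processes converge in law.

By Proposition 4, $V=K_{t,0}$ satisfies the hypotheses w.o.p. For $\eta\ge r_0$, use $|g|\le1/\eta$ and the monotonicity of $\eta\operatorname{Im}g$. The fixed-point argument (S24), with $w\to0$, also gives $|\varrho_V-\varrho_*|\le2\varepsilon/\pi$. Since $\varepsilon$ is arbitrary,
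$$
\sum_j\delta_{\,n\varrho_*\lambda_j(K_{t,t})}\ \Longrightarrow\ \mathrm{Sine}_1 .
\tag{S25}
$$

*Removing the perturbation.*—Let $\chi\in C_c^\infty(\mathbb R)$ be real. Put $\delta=n^{-5\epsilon}$ and consider the observable
$$
O=\frac1\pi\int\chi(x)\,g\Big(\frac{x+i\delta}n\Big)\,dx .
$$
Convolution with the Poisson kernel of width $\delta$ changes $\chi(x)$ by at most $C\delta/(1+x^2)$. Hence, for $0\le s\le t$ and w.o.p.,
$$
\Big|\operatorname{Im}O(B_{s,s})-\sum_j\chi\big(n\lambda_j(K_{s,s})\big)\Big|\le C\delta\operatorname{Im}g(i/n)\le Cn^{-\epsilon}.
$$
Proposition 4 and (S23) give (S13) at $\eta=\delta/n$, with $\Lambda=n^{10\epsilon}$. The error in Lemma 2 between $s=0$ and $s=t$ is then $O(n^{-c_0+61\epsilon})=o(1)$. Every smooth compactly supported linear statistic thus has the same limiting law at both ends. So (S25) holds with $K$ in place of $K_{t,t}$.

*Returning to $A_L$.*—By (S8) and (S22), on compact sets the points $n\varrho(\lambda_j(B)-\mathcal E)$ differ from the points $n\varrho_*\lambda_j(K)$ by factors $1+O(\gamma)$. The argument applies to a further subsequence of any given subsequence.

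In case (a), $\gamma=0$. This proves (5) whenever $E_L\to E$ and $\mathcal P(E)>0$, and in particular Theorem 1(ii).

In case (b),
$$
n\varrho\,\big(\lambda_j(B)-\mathcal E\big)=(1+o(1))\,Lfc_HE_L^{-1-f}\big(\lambda_j(A_L)-E_L\big).
$$
The leading factor on the right does not involve $b$. Letting $b\to\infty$ after $L\to\infty$ sends $\gamma$ to zero. Therefore, for every fixed $\kappa>0$,
$$
\sum_j\delta_{\,Lfc_HE_L^{-1-f}(\lambda_j(A_L)-E_L)}\ \Longrightarrow\ \mathrm{Sine}_1\qquad\text{if }1\ll E_L\le L^{\alpha/2-\kappa}.
\tag{S26}
$$

*The far tail and Theorem 2(ii).*—Choose $\kappa=\alpha\beta/[16(1+f)]$. If $x\ge\frac12L^{-\kappa}$, the coupling error in (S4) is $o(x^{1+f})$. It is thus negligible compared with the spacing $x^{1+f}/(fc_H)$. By Weyl's inequality, when also $x\to0$, both the counting asymptotics and the point-process limit transfer between $\mathcal T_H$ at $x$ and $A_L$ at $xL^{\alpha/2}$.

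We use this transfer in both directions. Given $x\downarrow0$, choose $L=\lfloor x^{-1/\kappa}\rfloor$. The energy $xL^{\alpha/2}$ lies in the range of (S5) and (S26). This proves Theorem 2(ii).

Conversely, suppose that $L^{\alpha/2-\kappa}\le E_L=o(L^{\alpha/2})$. Apply Theorem 2(ii) at $x=E_LL^{-\alpha/2}$ and transfer it back to $A_L$. Thus (S5) and (S26) hold throughout $1\ll E_L\ll L^{\alpha/2}$.

*The pointwise tail.*—Let $E_k\to\infty$. Since $\mathcal P(E_k)>0$, the convergence (5) holds at each fixed $E_k$. Choose increasing $L_k\ge e^{E_k}$ so large that the law of the process in (5), at size $L_k$ and energy $E_k$, is within $1/k$ of $\mathrm{Sine}_1$ in a metric for weak convergence.

Along this sequence, the same eigenvalues converge to $\mathrm{Sine}_1$ under two normalizations. One is $L_k\mathcal P(E_k)$, by construction. The other is $L_kfc_HE_k^{-1-f}$, by (S26). Their ratio must tend to one, because the limit has unit intensity. This proves (8) and completes Theorem 3.

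Finally, let $H<1/2$ and $E_L=o(L^{\alpha/2})$. Every subsequence has a further subsequence along which $E_L$ converges or tends to $\pm\infty$. In the first case, (5) follows from case (a) and the positivity of $\mathcal P$. In the second, it follows from the extended form of (S26) together with (8). This completes Theorem 1. ∎
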